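\documentclass[onecolumn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\err}{\operatorname{err}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Learning stochasticity through measurement noise: state dependence breaks the deconvolution barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intensity of intrinsic noise in a dynamical system usually depends on the state, and the state is measured with error. Learning the noise profile is therefore a deconvolution problem. With Gaussian errors, classical rates are slower than any power of the sample size $N$, even for real-analytic functions. We prove that state dependence of the intrinsic noise removes this barrier. Consider a discrete-time system, in any dimension, driven by independent Gaussian noises whose intensities have a Jacobian determinant that is not identically zero. From one noisy trajectory, a kernel estimator recovers the noise profile, the drift and the unknown measurement covariance at a polynomial rate over real-analytic classes. With the Gaussian kernel, the rate is $N^{-1/2+\varepsilon}$ for every $\varepsilon>0$ and every fixed level of measurement noise. An oracle that sees the intrinsic noise realizations cannot improve on the exponent $1/2$. Nonlinearity of the drift is no substitute: around a scalar system with Gaussian-kernel coefficients, a polynomial rate over real-analytic perturbations is possible if and only if the intrinsic noise depends on the state.
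\end{abstract}
{\bf Keywords:} intrinsic noise $|$ errors in variables $|$ kernel methods $|$ hidden Markov models $|$ convergence rates

\section*{Introduction}

A time series recorded from a cell or a population fluctuates for two reasons: the dynamics are random, and the instrument adds errors. Pillonetto, Giaretta and Bisiacco \cite{PGB} proposed a Gaussian-kernel method, Trine, to learn how the first kind of noise varies with the state. They compared it with an oracle that is given the intrinsic noise realizations. In their simulations Trine is close to the oracle when measurement noise is small, and falls behind as it grows. In their toggle switch study the fit drops from about $91\%$ to $42\%$, while the oracle stays near $92\%$. The method also needs the measurement covariance as an input. This leaves a basic question open. Is the loss due to the algorithm, or does measurement noise destroy the information?

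Existing theory points to the second answer. The argument of the unknown profile is observed with error, and Gaussian errors in variables lead to logarithmic rates under finite smoothness \cite{FT}. For real-analytic functions, deconvolution rates are still slower than every power of $N$. For functions as smooth as those generated by the Gaussian kernel they are polynomial, with an exponent that tends to zero as the measurement noise grows \cite{CT,Lacour,CLR}. An unknown error variance is a further source of logarithmic rates \cite{BM}.

Here we show that these limits do not apply when the intrinsic noise depends on the state. The variance of the next observation is then a second reading of the current state, and it resolves much finer detail than the direct reading. We obtain polynomial rates for real-analytic systems, and the oracle's exponent for the Gaussian kernel, without knowing the measurement covariance. We also prove that polynomial rates for analytic classes can fail when the noise intensity is constant, even with a nonlinear drift. The main step is a H\"older stability inequality for the whole nonlinear inverse problem.

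\section*{Intrinsic noise estimation}

\paragraph{Stochastic state-space models.}
We observe $y_0,\dots,y_N$ from the stationary system
\begin{equation}\label{model}
x_{k+1}=f(x_k)+g(x_k)w_k,\qquad y_k=x_k+e_k,\qquad x_k\in\R^d .
\end{equation}
The noises $w_k\sim\mathcal N(0,I)$ and $e_k\sim\mathcal N(0,\Sigma_e)$ are all independent, and $g=\operatorname{diag}(g_1,\dots,g_d)$. This is the discrete-time model fitted in \cite{PGB}, in the case of uncorrelated noise inputs and constant measurement covariance. All of $f,g,\Sigma_e$ are unknown. Write
\[
s=(g_1^2,\dots,g_d^2):\R^d\to\R^d
\]
for the variance profile, and $\partial s$ for its Jacobian matrix. We call the system \emph{state dependent} if
\begin{equation}\label{SD}
\det\partial s(x)\neq0\quad\text{for at least one }x .
\end{equation}
For $d=1$ this says only that $g$ is not constant.

\paragraph{Kernel classes.}
Let $\mathcal K(x,x')=\int e^{\ii\xi\cdot(x-x')}\kappa(\xi)\,d\xi$, with $\kappa$ positive and even. We call $\mathcal K$ \emph{analytic} if $\int e^{2\rho|\xi|}\kappa(\xi)\,d\xi<\infty$ for some $\rho>0$, and \emph{entire} if this holds for every $\rho$. The scalar Cauchy kernel $1/(1+(x-x')^2)$ is analytic, with $\kappa(\xi)=e^{-|\xi|}/2$. The Gaussian kernel $\exp(-|x-x'|^2/(2\ell))$ is entire.

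Let $\mathcal H$ be the reproducing kernel Hilbert space of $1+\mathcal K$. It consists of the real functions
\[
h(x)=h_\infty+\int e^{\ii\xi\cdot x}u(\xi)\kappa(\xi)\,d\xi,\qquad \|h\|^2=h_\infty^2+\int|u|^2\kappa<\infty .
\]
They tend to $h_\infty$ at infinity. They extend holomorphically to the tube $\{|\operatorname{Im}x|<\rho\}$, where they are bounded by $C_\rho\|h\|$.

We allow a linear trend in the drift, $f(x)=Ax+m(x)$, and take $m_i,g_i\in\mathcal H$. The parameter $\theta=(A,m,g,\Sigma_e)$ carries the product Hilbert norm. It ranges over the closed convex set
\[
\Theta=\{\theta:\ |A|_{\rm op}\le a_0,\quad g_i\ge g_{\min},\quad \Sigma_e\succeq0\},
\]
where $a_0<1$ and $g_{\min}>0$ are given. Condition \eqref{SD} holds on an open dense subset of $\Theta$. Accuracy on a compact set $B\subset\R^d$ is measured by
\[
\err_B(\theta,\theta')=\sup_B\big(|f-f'|+|g-g'|\big)+|\Sigma_e-\Sigma_e'| .
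\]
Primes always refer to a second system, never to derivatives.

\paragraph{The estimator.}
Let $\varphi$ be the standard Gaussian density on $\R^{2d}$, and put
\[
q_\theta(z)=\E_\theta\,\varphi\big(z-(y_0,y_1)\big),\qquad
\hat q(z)=\frac1N\sum_{k=0}^{N-1}\varphi\big(z-(y_k,y_{k+1})\big).
\]
The estimator $\hat\theta$ is the system of smallest norm that fits the observed pairs:
\begin{equation}\label{est}
\text{minimize }\|\theta\|\text{ over }\Theta\quad\text{subject to}\quad\|q_\theta-\hat q\|_{L^2}<N^{-1/2}\log N .
\end{equation}
We accept any feasible point whose norm is within $1/N$ of the infimum, and use a fixed value if no point is feasible. A measurable choice can be made from a countable dense subset of $\Theta$. This is the residual method of regularization theory \cite{EHN}, applied to a Gaussian-kernel discrepancy \cite{Gretton}. It needs no bound on $\|\theta\|$ and no information on $\Sigma_e$.

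\section*{Results}

\subsection*{State-dependent noise: polynomial and oracle rates}

Fix a reference system $\theta^\circ\in\Theta$. The \emph{$\eta$-ball} is $\{\theta\in\Theta:\|\theta-\theta^\circ\|\le\eta\}$.

\begin{theorem}\label{Trate}
Let $\theta^\circ$ be state dependent, with any measurement covariance, and let $B$ be compact.
\begin{enumerate}
\item[(a)] If the kernel is analytic, there are $\gamma,\eta>0$ such that
\begin{equation}\label{rate}
\lim_{N\to\infty}\ \sup_{\|\theta-\theta^\circ\|\le\eta}\mathbb P_\theta\big(\err_B(\hat\theta,\theta)>N^{-\gamma}\big)=0 .
\end{equation}
\item[(b)] If the kernel is entire, in particular if it is Gaussian, then for every $\gamma<1/2$ there is $\eta>0$ for which \eqref{rate} holds.
\end{enumerate}
\end{theorem}

The exponent $1/2$ cannot be exceeded. An oracle that sees all the $x_k$ and all the $g(x_k)w_k$ still cannot distinguish $g$ from $(1+t)g$ when $t=o(N^{-1/2})$. So in case (b), measurement noise of any fixed size costs less than any power of $N$.

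Theorem \ref{Trate} follows from a deterministic statement about two consecutive observations.

\begin{theorem}\label{Tstab}
Let the kernel be analytic, $\theta^\circ$ state dependent and $B$ compact. There are $\alpha,\eta,C>0$ such that
\[
\err_B(\theta,\theta')\le C\,\|q_\theta-q_{\theta'}\|_{L^2}^{\alpha}
\]
for all $\theta,\theta'$ in the $\eta$-ball. If the kernel is entire, every $\alpha\in(0,1)$ is possible, with $\eta$ and $C$ depending on $\alpha$.
\end{theorem}

The mechanism is visible for $d=1$ in the identity
\[
\E\big[e^{tx_1}\mid x_0=x\big]=\exp\big(tf(x)+\tfrac12t^2s(x)\big),\qquad t\in\CC .
\]
Estimating exponential moments through Gaussian noise amplifies errors by $e^{C|t|^2}$, so only $|t|\lesssim\sqrt{\log N}$ can be used. Exponentials of $y_0$ therefore probe the state up to frequency $\sqrt{\log N}$. The factor $e^{tf(x)}$ oscillates no faster. But if $t^2=2\ii\omega$, the last factor is $e^{\ii\omega s(x)}$. Where $s$ varies, it reaches frequencies of order $\log N$ at the same cost. This is the bandwidth needed to recover an analytic function with polynomial accuracy.

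\subsection*{State-independent noise: the barrier remains}

\begin{theorem}\label{Tlow}
Let $d=1$, let $g^\circ>g_{\min}$ be constant, and let $\Sigma_e^\circ=\tau^2>0$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] The kernel is analytic with $\kappa(\xi)\ge ce^{-\rho_0|\xi|}$ for some $c,\rho_0>0$. The function $m^\circ$ is entire and bounded on every horizontal strip. The exponent $\gamma>0$ is arbitrary.
\item[(b)] The kernel is Gaussian, $f^\circ=0$, and $\gamma>\ell/(\ell+2v_0)$, where $1/v_0=1/(g^\circ)^2+1/\tau^2$.
\end{enumerate}
Then, for every $\eta>0$,
\[
\liminf_{N\to\infty}\ \inf_{\tilde g}\ \sup_{\|\theta-\theta^\circ\|\le\eta}\mathbb P_\theta\big(|\tilde g-g(0)|>N^{-\gamma}\big)\ge\frac12 ,
\]
where $\tilde g$ ranges over all estimators. This holds even if $f$ and $\tau$ are known.
\end{theorem}

Taking $\ell<2v_0$ in (b) shows that \eqref{SD} cannot be dropped from the oracle result. Part (a) covers every drift in the Gaussian-kernel class. That class is contained in the Cauchy-kernel class, so Theorems \ref{Trate} and \ref{Tlow} give an exact criterion.

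\begin{corollary}
Let $d=1$ and let $\mathcal K$ be the Cauchy kernel. Suppose that $m^\circ$ and $g^\circ$ belong to a Gaussian-kernel class, that $\inf g^\circ>g_{\min}$, and that $\Sigma_e^\circ>0$. The profile $g$ can be estimated on $[-1,1]$ at a polynomial rate, uniformly over some $\eta$-ball, if and only if $g^\circ$ is not constant.
\end{corollary}

\subsection*{Comparison with other approaches}

The closest earlier work is that of Comte, Lacour and Rozenholc \cite{CLR}, who estimate $f$ and $g^2$ in the scalar version of \eqref{model} with a known error law. Related estimators exist for the transition density \cite{Lacour} and for regression \cite{CT}. All are ratios of deconvolution estimators. They cover rougher functions and more general innovations than we do, and they do not exploit the Gaussian form of the transition.

With Gaussian errors of variance $\tau^2$, their bounds take the following form. If the deconvolved function has Fourier decay $e^{-a|\xi|}$, the error is of order $\exp(-c\sqrt{\log N})$. For decay $e^{-a\xi^2}$, it is $N^{-a/(2a+\tau^2)}$ up to logarithms \cite[Corollary 1]{Lacour}. Under \eqref{SD}, Theorem \ref{Trate} replaces these rates by $N^{-\gamma}$ and $N^{-1/2+\varepsilon}$, with $\tau$ unknown.

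Gassiat, Le Corff and Leh\'ericy proved identifiability of hidden Markov models with an unknown additive error law \cite{GLL1}, and logarithmic rates for the associated deconvolution problem \cite{GLL2}. Our identifiability argument borrows their use of Hadamard's factorization theorem. Their multivariate result requires tails lighter than Gaussian, so it does not cover \eqref{model}. Lewbel \cite{Lewbel} used heteroskedasticity to identify linear models with mismeasured regressors.

Our proof also uses heat polynomials \cite{RW} and unbiased estimation of approximating polynomials \cite{LNS}. The choice of $t$ with $t^2$ imaginary is in the spirit of Calder\'on's complex exponentials \cite{Calderon}.

\section*{Conclusions}

State dependence of intrinsic noise makes that noise easier to learn. It turns a severely ill-posed problem into a H\"older-stable one, and it separates intrinsic from measurement noise without calibration. For the Gaussian-kernel classes used in \cite{PGB}, there is no level of measurement noise at which the oracle's exponent is lost.

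The results are asymptotic, and their constants depend on the system and on the noise level. They concern the nonconvex estimator \eqref{est}, not the Trine algorithm. They use the conditionally Gaussian transition in \eqref{model}, so they cover the Euler model of a diffusion but not its exact sampling. Efficient computation, correlated noise inputs and state-dependent measurement errors remain open.

\section*{Appendix}

\subsection*{Preliminaries}

Constants $c,C>0$ may change from line to line. They may depend on $\theta^\circ$, $\Theta$ and the kernel. We use two classical facts about a polynomial $Q$ of degree at most $k$, $k\ge1$, on a fixed real cube $\Lambda$. Both follow coordinate by coordinate from their one-variable versions \cite{DL}.
\begin{itemize}
\item (Bernstein--Walsh.) If $|Q|\le1$ on $\Lambda$, then $|Q|\le C^k$ on any fixed bounded subset of $\CC^d$. Also $|Q(\sigma)|\le e^{Ck|\operatorname{Im}\sigma|}$ when $\operatorname{Re}\sigma$ lies in a fixed compact subset of the interior of $\Lambda$.
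\item (Nikolskii.) $\sup_\Lambda|Q|^2\le Ck^{2d}\int_\Lambda|Q|^2$.
\end{itemize}

\begin{lemma}\label{Lbasic}
The following hold uniformly on bounded subsets of $\Theta$.
\begin{enumerate}
\item[(i)] There is a unique stationary density $\pi$. It is entire, bounded on each tube, and bounded below on compact subsets of $\R^d$. At real points, $\pi(x)\le Ce^{-c|x|^2}$ and $q_\theta(z)\le Ce^{-c|z|^2}$.
\item[(ii)] $\E_\theta\|\hat q-q_\theta\|_{L^2}^2\le C/N$.
\end{enumerate}
Moreover, if $\theta_k\to\theta$ weakly, then $q_{\theta_k}\to q_\theta$ in $L^2$, and $\pi_k\to\pi$ in $L^1$ and locally uniformly on $\CC^d$.
\end{lemma}

\pf{Lemma \ref{Lbasic}}
We have $|x_{k+1}|\le a_0|x_k|+C(1+|w_k|)$, and the transition density is bounded below on compact sets. Harris' theorem \cite{HM} gives a unique stationary law and geometric $\beta$-mixing, with uniform constants. Iterating the inequality gives $\E e^{c|x_0|^2}\le C$. The density $\pi$ is the mixture of the densities $\mathcal N(f(x_0),\operatorname{diag}s(x_0))$, and $q_\theta$ is also a Gaussian mixture. This gives (i).

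For (ii), expand the square. The $(j,k)$ term is the difference between the means of a bounded function of $(y_j,y_{j+1})$ and $(y_k,y_{k+1})$ under their joint law and under the product law. It is therefore at most $Ce^{-c|j-k|}$.

Weak convergence implies locally uniform convergence of $f$ and $g$. By Montel's theorem and dominated convergence, every subsequence of $\pi_k$ has a further subsequence converging to a stationary density for $\theta$, hence to $\pi$. The Fourier transforms of $q_{\theta_k}$ then converge pointwise and are dominated by that of $\varphi$. \done

\begin{lemma}[two-constants theorem]\label{Lprop}
Let $\Omega\subset\CC^d$ be a connected open set containing a real cube $I$ and a compact set $S$. There are $C$ and $\beta\in(0,1)$ such that $\sup_S|h|\le C(\sup_I|h|)^\beta$ for all holomorphic $h$ with $|h|\le1$ on $\Omega$. For given $I,S$, every $\beta<1$ is possible if $\Omega$ is a large enough polydisc.
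\end{lemma}

\pf{Lemma \ref{Lprop}}
Suppose that $I$ and $S$ lie in a polydisc of radius $R$, and that $\Omega$ contains the concentric one of radius $T\ge2R$. Apply Bernstein--Walsh to the Taylor polynomial of degree $k$. This gives $\sup_S|h|\le C_1^{k+1}(\sup_I|h|+(R/T)^k)$, where $C_1$ depends only on $d$ and on the ratio of $R$ to the side of $I$. Optimizing over $k$ proves the last claim. For general $\Omega$, apply this to a very small subcube of $I$ and continue along a chain of small polydiscs. \done

Given two systems $\theta,\theta'$, we write from now on
\[
\Gamma=\Sigma_e'-\Sigma_e,\qquad \mathcal D=\|q_{\theta'}-q_\theta\|_{L^2},
\]
and, for $\zeta=(u,t)\in\CC^{2d}$,
\begin{equation}\label{F}
F(u,t)=\E'e^{u\cdot x_0+t\cdot x_1}-e^{-(u^\top\Gamma u+t^\top\Gamma t)/2}\,\E e^{u\cdot x_0+t\cdot x_1}.
\end{equation}
Dot products are bilinear. The function $F$ equals $\int e^{\zeta\cdot z}(q_{\theta'}-q_\theta)(z)\,dz$ times $e^{-(u^\top(\Sigma_e'+I)u+t^\top(\Sigma_e'+I)t)/2}$. Split $|q_{\theta'}-q_\theta|$ into its powers $1-\varepsilon$ and $\varepsilon$, and bound the second by Lemma \ref{Lbasic}(i). H\"older's inequality gives
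\begin{equation}\label{Fbound}
|F(\zeta)|\le C_\varepsilon\,e^{C|\zeta|^2/\varepsilon}\,\mathcal D^{1-\varepsilon},\qquad0<\varepsilon<1 .
\end{equation}

\subsection*{Identifiability: role of state dependence}

\begin{proposition}\label{Pid}
If $\theta$ is state dependent, $\theta'\in\Theta$ and $q_{\theta'}=q_\theta$, then $\theta'=\theta$.
\end{proposition}

The point is to exclude a transfer of variance between the state and the sensor. The two directions of transfer need different arguments.

\pf{Proposition \ref{Pid}}
We have $F\equiv0$. Suppose first that $\xi^\top\Gamma\xi>0$ for some $\xi\in\R^d$. Choose $x_*$ with $\partial s(x_*)$ invertible, $v$ with $\partial s(x_*)^\top v=\xi$, and $t_*\in\CC^d$ with $t_{*i}^2=2\ii v_i$. For large $\omega$ let
\[
h(x)=\pi(x)\exp\big(\sqrt\omega\,t_*\cdot m(x)+\ii\omega\,v\cdot s(x)\big).
\]
Its Fourier transform at $k$ is $\E e^{u\cdot x_0+t\cdot x_1}$, with $t=\sqrt\omega\,t_*$ and $u=-\ii k-A^\top t$. The real parts of $u$ and $t$ are $O(\sqrt\omega)$, so $F\equiv0$ gives
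\[
|\hat h(k)|\le\exp\big(-\tfrac12k^\top\Gamma k+C|k|\sqrt\omega+C\omega\big).
\]
Thus $|\hat h|\le e^{-c\omega^2}$ on a ball $|k-\omega\xi|\le c\omega$. Also $|\hat h|\le\|h\|_{L^1}\le e^{C\sqrt\omega}$ everywhere. By Parseval's identity,
\[
\Big|\int h(x)\,e^{-\ii\omega\xi\cdot x-\omega|x-x_*|^2}dx\Big|\le e^{-c\omega}.
\]
Now substitute $x=x_*+z/\sqrt\omega$. Up to a factor of modulus at least $\omega^{-d/2}e^{-C\sqrt\omega}$, this integral converges by dominated convergence to
\[
\pi(x_*)\int\exp\Big(t_*\cdot\partial m(x_*)z+\tfrac{\ii}{2}z^\top\nabla^2(v\cdot s)(x_*)z-|z|^2\Big)dz\neq0 .
\]
This is a contradiction. Hence $\Gamma\preceq0$.

Suppose next that $\Gamma\ne0$. By \eqref{F}, the pair $(x_0,x_1)$ under $\theta'$ has the law of the pair under $\theta$ plus two independent $\mathcal N(0,-\Gamma)$ vectors. For real $t$, put
\[
p_t'(x)=\pi'(x)\exp\Big(t\cdot f'(x)+\tfrac12\sum_it_i^2s_i'(x)\Big).
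\]
This is a multiple of the convolution of $\mathcal N(0,-\Gamma)$ with the corresponding function $p_t$, which is bounded. Restrict to a line parallel to an eigenvector of $\Gamma$ with negative eigenvalue. On this line each $p_t'$ extends to an entire function of order at most $2$. The ratios $p_t'p_{-t}'/(p_0')^2$ show that $e^{\lambda s_i'}$ extends to a meromorphic function of finite order for every $\lambda>0$.

The logarithmic derivatives of these functions are proportional to $\lambda$ and have integer residues. So the functions have no zeros or poles. By Hadamard's theorem $s_i'$ is a polynomial on the line. It has a limit at infinity, so it equals that limit on every such line, and $s'$ is constant. The same argument, applied now to $p_t'/p_0'$, shows that $m'$ is constant.

Thus $(x_0,x_1)$ is Gaussian under $\theta'$, and by \eqref{F} also under $\theta$. This makes $s$ constant, contrary to \eqref{SD}. Therefore $\Gamma=0$ and the two laws of $(x_0,x_1)$ coincide. Conditional means and variances give $f'=f$ and $g'=g$, and $f$ determines $A$ and $m$. \done

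\subsection*{Mathematical derivation of the stability inequality}

For $x$ in the tube define
\[
\delta(x)=|\pi'(x)-\pi(x)|+|f'(x)-f(x)|+|s'(x)-s(x)|+|\Gamma| .
\]

\begin{proposition}\label{Pkey}
Let $\theta^\circ$ be state dependent. There are a real cube $I$ and constants $c,C$ with the following property. For each sufficiently small $\eta>0$, there are a compact subset $S$ of the tube and an integer $n_0$ such that
\begin{equation}\label{key}
\sup_I\delta\le C_\varepsilon e^{Cn/\varepsilon}\mathcal D^{1-\varepsilon}+e^{-cn}M+(C\eta)^n,\qquad M:=\sup_S\delta,
\end{equation}
whenever $\theta,\theta'$ lie in the $\eta$-ball, $0<\varepsilon<1$, $n\ge n_0$ and $M\le\exp(-n^{3/4})$.
\end{proposition}

We test the two laws against polynomials of degree $O(n)$ in $x_1-Ax_0$ and of degree $O(\nu)$ in $x_0$, where
\[
\nu=\lceil n^{2/3}\rceil .
\]
The first variable resolves the variance $s(x_0)$. The second removes the drift and separates the finitely many states that share a variance. In the three stages below, $c$ and $C$ do not depend on $\eta$, $n$, $\varepsilon$, $\theta$ or $\theta'$. We decrease $\eta$ and increase $n_0=n_0(\eta)$ as needed.

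\subsubsection*{Stage 1: Localizing the state}

Let $s_\infty$ be the limit of $s^\circ$ at infinity. By \eqref{SD} and Sard's theorem, the image of $s^\circ$ contains a regular value $\sigma^\circ\neq s_\infty$. Its preimage is compact and discrete, so it is a finite set $\{x^1,\dots,x^J\}$.

Fix disjoint closed polydiscs $P_j$ in the tube, centered at the $x^j$, near which $s^\circ$ is biholomorphic. There is $r_1>0$ such that every $s$ in the $\eta$-ball has holomorphic local inverses
\[
\psi_j:\{\sigma\in\CC^d:|\sigma-\sigma^\circ|_\infty<r_1\}\to P_j ,
\]
with Jacobian determinants uniformly bounded above and below in modulus.

\begin{lemma}\label{Lcut}
Let $r>0$ be small enough. For each $j$ and $\nu\ge1$ there is a linear map $\Pi_j$, from bounded holomorphic functions on $P_j$ to polynomials of degree at most $C\nu$, with the following properties. If $\sup_{P_j}|h|\le1$, then for $x\in\CC^d$,
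\begin{align*}
|\Pi_jh(x)-h(x)|&\le e^{-\nu}&&\text{if }|x-x^j|\le r,\\
|\Pi_jh(x)|&\le e^{-\nu}&&\text{if }|x-x^i|\le r,\ i\ne j,\\
|\Pi_jh(x)|&\le(2+|x|)^{C\nu}&&\text{for all }x.
\end{align*}
\end{lemma}

\pf{Lemma \ref{Lcut}}
Fix a polynomial $p$ equal to $1$ at $x^j$ and to $0$ at the other $x^i$. Put
\[
\chi=\sum_{k=\nu+1}^{2\nu+1}\binom{2\nu+1}{k}p^k(1-p)^{2\nu+1-k}.
\]
Then $|1-\chi|\le(Cr)^\nu$ within distance $r$ of $x^j$, and $|\chi|\le(Cr)^\nu$ within distance $r$ of the other $x^i$. Let $T$ be the Taylor polynomial of $h$ of degree $\nu$ at $x^j$. It satisfies $|T-h|\le(Cr)^\nu$ within distance $r$ of $x^j$, and $|T(x)|\le(2+|x|)^{C\nu}$ everywhere. Take $\Pi_jh=\chi T$. \done

Fix such an $r$. Take it so small that, within distance $r$ of $x^j$, the oscillation of $\partial s$ is at most one tenth of its least singular value, throughout the $\eta$-ball.

Fix a closed cube $\Lambda$ centered at $0$, of half-side at least $8$, such that $\frac12\Lambda$ contains the range of $s$ for every system in the $1$-ball. Define the weight polynomial
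\[
W(\sigma)=\Big(1-\frac{|\sigma-\sigma^\circ|^2}{|s_\infty-\sigma^\circ|^2}\Big)\Big(1-\frac{|\sigma-\sigma^\circ|^2}{(\operatorname{diam}\Lambda)^2}\Big)^{k_0}.
\]
For a large fixed $k_0$,
\[
W(\sigma^\circ)=1,\qquad W(s_\infty)=0,\qquad|W|<1\ \text{ on }\Lambda\setminus\{\sigma^\circ\}.
\]

Choose an open real cube $O$ centered at $\sigma^\circ$, of half-side at most $\min(1,r_1/4)$, on which $W\ge1/2$. Outside neighborhoods of the $x^j$, the map $s^\circ$ stays away from $\sigma^\circ$. So we can take $O$ so small that, throughout the $\eta$-ball,
\[
\{x\in\R^d:s(x)\in O\}=\bigcup_jO_j,\qquad O_j:=\psi_j(O)\subset\{|x-x^j|\le r/2\}.
\]
By compactness, $|W|\le e^{-c_1}$ on $\Lambda\setminus O$ for some $c_1>0$. Call a real polynomial $Q$ \emph{admissible} if $\deg Q\le(\deg W+1)n$ and $|Q|\le1$ on $\Lambda$.

\begin{lemma}\label{Ldual}
Let $b$ be holomorphic on $|\sigma-\sigma^\circ|_\infty<r_1$, real at real points, and bounded by $M_b$. If $|\int_OW^nQ\,b|\le E$ for every admissible $Q$, then
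\[
\sup_OW^n|b|\le Cn^{2d}\big(E+e^{-cn}M_b\big).
\]
\end{lemma}

\pf{Lemma \ref{Ldual}}
Let $T$ be the Taylor polynomial of $b$ at $\sigma^\circ$ of degree $k=\lfloor c_2n\rfloor$. Then $|b-T|\le4^{-k}M_b$ on $O$, and $|T|\le C^kM_b$ on $\Lambda$. Choose $c_2\le1$ so small that $C^k\le e^{c_1n/2}$. The polynomial $Q_0=W^nT$ is then bounded by $e^{-c_1n/2}M_b$ on $\Lambda\setminus O$.

It suffices to bound $K=\sup_O|Q_0|$, and we may assume $K>e^{-c_1n/2}M_b$. Then $Q_0/K$ is admissible, so
\[
K^{-1}\int_OQ_0^2\le E+C4^{-k}M_b .
\]
Nikolskii's inequality $K^2\le Cn^{2d}\int_OQ_0^2$ finishes the proof. \done

\subsubsection*{Stage 2: Test functions built from heat polynomials}

Call a polynomial $V(\mu,\sigma)$ \emph{caloric} if $\partial_{\mu_i}^2V=2\partial_{\sigma_i}V$ for every $i$. For such a polynomial,
\begin{equation}\label{heat}
\E\,V(z,0)=V(\mu,\sigma)\qquad\text{when }z\sim\mathcal N(\mu,\operatorname{diag}\sigma).
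\end{equation}
Every polynomial $U(\sigma)$ has the caloric extension
\begin{equation}\label{ext}
\mathcal V[U](\mu,\sigma)=\sum_{k\in\mathbb N^d}\frac{2^{|k|}\mu^{2k}}{(2k)!}\,\partial^kU(\sigma)
=U(\sigma)+\sum_i\mu_i^2\,\partial_iU(\sigma)+O(|\mu|^4).
\end{equation}
Let $\mathcal V_i[U]$ be its primitive in $\mu_i$ that vanishes at $\mu_i=0$. It is also caloric, because $\mathcal V[U]$ is even in $\mu_i$.

Fix $j$, an admissible $Q$, an index $i$ and a real unit vector $v$. For $x\in P_j$ put $l_x(\sigma)=v\cdot(\sigma-s(x))$. We use four functions of $(x,\mu,\sigma)$:
\[
V_0=\mathcal V[W^nQ],\quad V_1=\mathcal V_i[W^nQ],\quad V_2=\mathcal V[l_xW^nQ],\quad V_3=\mathcal V[l_x^2W^n],
\]
each evaluated at $(\mu-m(x),\sigma)$. Let $V$ be any of them.

Take a real $\sigma_*\in\frac12\Lambda$ and $0<\lambda\le1$. On the polydisc of radius $2\lambda$ about $\sigma_*$, Bernstein--Walsh bounds each polynomial in square brackets by $C(|W(\sigma_*)|+C\lambda)^ne^{Cn\lambda}$. Insert Cauchy's estimates in \eqref{ext} and use $k!/(2k)!\le1/k!$. For $x\in P_j$, $\mu\in\CC^d$ and $|\sigma-\sigma_*|_\infty\le\lambda$ we get
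\begin{equation}\label{Vbound}
|V(x,\mu,\sigma)|\le C\big(|W(\sigma_*)|+C\lambda\big)^n\exp\Big(Cn\lambda+\frac{C|\mu-m(x)|^2}{\lambda}\Big).
\end{equation}

Now let $\widetilde V=\Pi_jV$, with $\Pi_j$ acting on $x$. By linearity, $\widetilde V$ is a polynomial in $(x,\mu,\sigma)$ that is caloric in $(\mu,\sigma)$. For all $x\in\CC^d$, and $\mu,\sigma$ as above,
\begin{equation}\label{Vglobal}
|\widetilde V(x,\mu,\sigma)|\le(2+|x|)^{C\nu}\big(|W(\sigma_*)|+C\lambda\big)^n\exp\Big(Cn\lambda+\frac{C(1+|\mu|^2)}{\lambda}\Big).
\end{equation}
The test polynomial is $P(x_0,x_1)=\widetilde V(x_0,\,x_1-Ax_0,\,0)$.

\paragraph{Control by the data.}
Put $\mathcal L=\frac12\operatorname{tr}\big(\Gamma(\nabla_{x_0}^2+\nabla_{x_1}^2)\big)$ and $F_A(u,t)=F(u-A^\top t,t)$. Write $\widetilde V(x,z,0)=\sum c_{ab}x^az^b$, where $|a|\le C\nu$ and $|b|\le Cn$. By \eqref{F},
\[
\E'P-\E\,e^{-\mathcal L}P=\sum c_{ab}\,\partial_u^a\partial_t^bF_A(0).
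\]
Apply Cauchy's estimates to both factors, with radius $1$ in the first $d$ variables and radius $\sqrt n$ in the last $d$. Bound \eqref{Vglobal} with $\sigma_*=0$ and $\lambda=1$ gives $|c_{ab}|\le e^{Cn}n^{-|b|/2}$. Bound \eqref{Fbound} gives
\[
|\partial_u^a\partial_t^bF_A(0)|\le a!\,b!\,n^{-|b|/2}\,C_\varepsilon e^{Cn/\varepsilon}\mathcal D^{1-\varepsilon}.
\]
Since $a!\le e^{Cn}$ and $b!\,n^{-|b|}\le e^{Cn}$, we obtain
\begin{equation}\label{data}
|\E'P-\E\,e^{-\mathcal L}P|\le C_\varepsilon e^{Cn/\varepsilon}\mathcal D^{1-\varepsilon}.
\end{equation}

\paragraph{Linearization in $\Gamma$.}
Suppose $\Gamma\ne0$, and let $z\in\CC$ satisfy $|z||\Gamma|\le n^{-2}$. Write $-z\Gamma=ZZ^\top$, with $Z$ a complex matrix of norm at most $C/n$. With independent standard Gaussian vectors $\xi_0,\xi_1$, identity \eqref{heat} gives
\[
\E\,e^{-z\mathcal L}P=\E\,\widetilde V\big(x_0+Z\xi_0,\ m(x_0)+Z\xi_1-AZ\xi_0,\ s(x_0)\big).
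\]
By \eqref{Vglobal} with $\lambda=n^{-1/2}$ and Gaussian tails, this has modulus at most $e^{C\nu\log n}$. Recall that $|\Gamma|\le M\le\exp(-n^{3/4})$. Cauchy's estimate in $z$ then yields
\begin{equation}\label{lin}
|\E\,e^{-\mathcal L}P-\E P+\E\mathcal LP|\le Cn^4|\Gamma|^2e^{C\nu\log n}\le e^{-\nu}|\Gamma| .
\end{equation}
For $\Gamma=0$ this is trivial.

On functions $G(x,\mu,\sigma)$, let $\mathcal L$ act with $\nabla_{x_0}$ replaced by $\nabla_x-A^\top\nabla_\mu$ and $\nabla_{x_1}$ by $\nabla_\mu$. Define
\[
\mathcal J[G](x)=\pi'(x)\,G\big(x,f'(x)-Ax,s'(x)\big)-\pi(x)\,(G-\mathcal LG)\big(x,m(x),s(x)\big).
\]
Derivatives of caloric polynomials are caloric. Conditioning on $x_0$ and using \eqref{heat}, we combine \eqref{data} and \eqref{lin} into
\begin{equation}\label{total}
\Big|\int_{\R^d}\mathcal J[\widetilde V]\,dx\Big|\le C_\varepsilon e^{Cn/\varepsilon}\mathcal D^{1-\varepsilon}+e^{-\nu}|\Gamma| .
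\end{equation}

\subsubsection*{Stage 3: Recovering the two noises and the drift}

Choose $R=R(\eta)$ so large that $|s^\circ(x)-s_\infty|\le\eta$ for $|x|\ge R$, and that the real ball of radius $R$ contains every $O_j$. Let $S$ be the union of this closed ball and the $P_j$. Put
\[
H=\sup_{x:\,s(x)\in O}W(s(x))^n\,\delta(x).
\]
Since $W(\sigma^\circ)=1$, we have $H\ge|\Gamma|$.

Call $(x,m(x),s(x))$ the \emph{base point}. Suppose that $|x|\le R$, so that $\delta(x)\le M\le1/(2n)$. Suppose also that $G$ is holomorphic and bounded by $K$ on the polydisc of radius $1/n$ about the base point. Cauchy's estimates give
\begin{align}
|\mathcal J[G](x)|&\le Cn^2K\delta(x),\label{J1}\\
\mathcal J[G](x)&=(\pi'-\pi)G+\pi'\,\nabla_\mu G\cdot(f'-f)+\pi'\,\nabla_\sigma G\cdot(s'-s)\notag\\
&\qquad+\pi\,\mathcal LG+O\big(n^2K\delta(x)^2\big).\label{J2}
\end{align}
Here $G$ and its derivatives are evaluated at the base point.

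We now replace the integral in \eqref{total} by $\int_{O_j}\mathcal J[V]$. There are three errors.
\begin{itemize}
\item \emph{The region $|x|>R$.} Here $|W(s(x))|$ and $|W(s'(x))|$ are at most $C\eta$, and $|f'(x)-Ax|\le C+2\eta|x|$. Use \eqref{Vglobal} with $\lambda=\eta$, and Cauchy's estimate for the term $\mathcal L\widetilde V$. This gives
\[
|\mathcal J[\widetilde V](x)|\le n^2(C\eta)^n\,e^{C/\eta}\,(2+|x|)^{C\nu}\,e^{(C\eta-c)|x|^2}.
\]
For small $\eta$ and $n\ge n_0$, the integral is at most $(C\eta)^n$, since $\nu\log\nu=o(n)$.

\item \emph{The region $|x|\le R$, $s(x)\notin O$.} By \eqref{Vglobal} with $\lambda=n^{-1/2}$, we can take $K=(3+R)^{C\nu}e^{-c_1n+C\sqrt n}$ in \eqref{J1}. The contribution is at most $e^{-c_1n/2}M$.

\item \emph{The region $s(x)\in O$.} Take $G=\widetilde V-V$ on $O_j$, and $G=\widetilde V$ on the other $O_i$. Lemma \ref{Lcut} and \eqref{Vbound} with $\lambda=n^{-1/2}$ allow $K=e^{-\nu+C\sqrt n}W(s(x))^n$, because $W\ge1/2$ on $O$. The contribution is at most $e^{-\nu/2}H$.
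\end{itemize}
Hence
\begin{equation}\label{local}
\Big|\int_{O_j}\mathcal J[V]\,dx\Big|\le C\mathcal E,\qquad
\mathcal E:=C_\varepsilon e^{Cn/\varepsilon}\mathcal D^{1-\varepsilon}+e^{-\nu/2}H+e^{-cn}M+(C\eta)^n .
\end{equation}
We take this $c$ no larger than the one in Lemma \ref{Ldual}.

On $O_j$, bound \eqref{Vbound} with $\lambda=1/n$ allows $K=CW(s(x))^n$ for $G=V$. The remainder in \eqref{J2} is then at most $Cn^2MH\le\mathcal E$. Also $|\mathcal LV|\le Cn^2|\Gamma|$ at the base point. We use the four test functions in turn.

\paragraph{The measurement covariance.}
By \eqref{ext}, $V_3$ differs from $l_x(\sigma)^2W(\sigma)^n$ by terms that vanish to third order at the base point. So its value and gradient vanish there, and
\[
\mathcal LV_3=W(s(x))^n\,\big(\partial s(x)^\top v\big)^\top\Gamma\,\big(\partial s(x)^\top v\big).
\]
Choose $v$ so that $\partial s(x^j)^\top v$ is an eigenvector of $\Gamma$ for an eigenvalue of largest modulus. By the choice of $r$, the quadratic form has constant sign on $O_j$ and modulus at least $c|\Gamma|$. Moreover $\pi\ge c$ on $O_j$ and $\int_OW^n\ge cn^{-d}$. Thus \eqref{local} gives
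\[
|\Gamma|\le Cn^d\mathcal E .
\]

\paragraph{The drift and the intrinsic noise.}
The functions $V_1$ and $V_2$ vanish at the base point. Their gradients in $(\mu,\sigma)$ there are $(W^nQ)(s(x))$ times the $i$-th coordinate vector in $\mu$ and the vector $v$ in $\sigma$, respectively. So, if $h$ is any component of $f'-f$ or of $s'-s$,
\[
\Big|\int_{O_j}\pi'(x)\,h(x)\,(W^nQ)(s(x))\,dx\Big|\le C\mathcal E+Cn^2|\Gamma|\le n^C\mathcal E
\]
for every admissible $Q$. Change variables to $\sigma=s(x)$. Apply Lemma \ref{Ldual} to $b=(\pi'h/\det\partial s)\circ\psi_j$, which is bounded by $CM$. Since $\pi'\ge c$ on $O_j$,
\[
\sup_{O_j}W(s)^n\big(|f'-f|+|s'-s|\big)\le n^C\mathcal E .
\]

\paragraph{The stationary density.}
At the base point $V_0=(W^nQ)(s(x))$, and its gradient is at most $CnW(s(x))^n$. By the two preceding bounds, every term of \eqref{J2} except the first is at most $n^C\mathcal E$. Lemma \ref{Ldual} now gives $\sup_{O_j}W(s)^n|\pi'-\pi|\le n^C\mathcal E$.

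\medskip
These estimates hold for every $j$, so $H\le n^C\mathcal E$. The term $n^Ce^{-\nu/2}H$ can be absorbed on the left. For some $c_3>0$ we are left with
\[
H\le C_\varepsilon e^{Cn/\varepsilon}\mathcal D^{1-\varepsilon}+e^{-c_3n}M+(C\eta)^n .
\]
Finally, fix a cube $I$ around $x^1$ so small that $s(I)\subset O$ and $W(s)\ge e^{-c_3/2}$ on $I$, for all small $\eta$. Then $\sup_I\delta\le e^{c_3n/2}H$, which proves Proposition \ref{Pkey}. \done

\subsection*{From stability to convergence rates}

\pf{Theorem \ref{Tstab}}
Let $c,C$ be the constants in \eqref{key}, with $c\le1$, and put $\delta_0=\sup_I\delta$. Once $\eta$, and hence $S$, is fixed, Lemma \ref{Lprop} applies to the components of $\pi'-\pi$, $f'-f$ and $s'-s$. Since $g_i,g_i'\ge g_{\min}$, it gives
\begin{equation}\label{spread}
M+\err_B(\theta,\theta')\le C_1\delta_0^\beta .
\end{equation}
Here $\beta>0$, and every $\beta<1$ is possible for an entire kernel. Numbered constants may depend on $\eta$, $\beta$, $\varepsilon$ and $B$. We may assume $\delta_0>0$ and write $\delta_0=e^{-L}$. By Lemma \ref{Lbasic}, $L$ is as large as we wish if $\theta,\theta'$ are restricted to a smaller ball. Below, $n$ is proportional to $L$. So the conditions $n\ge n_0$ and $M\le\exp(-n^{3/4})$ hold in that smaller ball.

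\emph{Analytic kernel.} Fix $\eta$ with $C\eta\le e^{-c}$. Take $n=\lceil2L/c\rceil$ and $\varepsilon=1/2$. The last two terms of \eqref{key} sum to at most $2\delta_0^2\le\delta_0/2$. Hence $\delta_0^{1+4C/c}\le C_2\mathcal D^{1/2}$, and \eqref{spread} gives the claim.

\emph{Entire kernel.} Given $\varepsilon$, fix $\eta$ with $(C\eta)^{\varepsilon^2}\le e^{-2}$. Take $\beta=1-c\varepsilon^2/2$ and $n=\lceil\varepsilon^2L\rceil$. The last two terms of \eqref{key} sum to at most $C_1\delta_0^{1+c\varepsilon^2/2}+\delta_0^2\le\delta_0/2$. Hence $\delta_0^{1+C\varepsilon}\le C_2\mathcal D^{1-\varepsilon}$. By \eqref{spread}, the theorem holds with
\[
\alpha=\frac{(1-\varepsilon)(1-c\varepsilon^2/2)}{1+C\varepsilon},
\]
which tends to $1$ as $\varepsilon\to0$. \done

\pf{Theorem \ref{Trate}}
Choose $\eta$ so that Theorem \ref{Tstab} holds with exponent $\alpha$ on the $2\eta$-ball, and all systems in that ball are state dependent. Let the true $\theta$ lie in the $\eta$-ball. By Lemma \ref{Lbasic}(ii), it is feasible in \eqref{est} with probability at least $1-C/\log^2N$. On that event, $\theta'=\hat\theta$ satisfies
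\begin{equation}\label{feas}
\|\theta'\|\le\|\theta\|+1/N,\qquad\|q_{\theta'}-q_\theta\|_{L^2}\le2N^{-1/2}\log N .
\end{equation}

We claim that for large $N$, uniformly in $\theta$, \eqref{feas} forces $\theta'$ into the $2\eta$-ball. Otherwise there are counterexamples $\theta_N,\theta_N'$ along a subsequence. Both sequences are bounded, so we may assume that they converge weakly. The limits lie in $\Theta$, and the first lies in the $\eta$-ball. By Lemma \ref{Lbasic} they have the same $q$, so they coincide by Proposition \ref{Pid}. Therefore
\[
\|\theta_N'-\theta^\circ\|^2-\|\theta_N-\theta^\circ\|^2=\|\theta_N'\|^2-\|\theta_N\|^2-2\langle\theta_N'-\theta_N,\theta^\circ\rangle\le o(1),
\]
which is a contradiction.

Theorem \ref{Tstab} now gives $\err_B(\hat\theta,\theta)\le C(N^{-1/2}\log N)^\alpha$ on the same event. So \eqref{rate} holds for every $\gamma<\alpha/2$. \done

\subsection*{Lower bounds for state-independent noise}

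\pf{Theorem \ref{Tlow}}
Keep $f^\circ$ and $\tau$ fixed, and define two systems $\theta_\pm$ by
\[
g_\pm=g^\circ(1\pm ah),\qquad h(x)=\cos(\omega x)\,e^{-x^2/(2\omega^2)},\qquad\omega\to\infty .
\]
We have $\|h\|^2=C\int|\hat h|^2/\kappa$. This is at most $C\omega e^{\rho_0\omega}$ in case (a), and at most $C\omega e^{\ell\omega^2/2}$ in case (b). Take $a=\omega^{-1}e^{-\rho_0\omega/2}$ and $a=\omega^{-1}e^{-\ell\omega^2/4}$, respectively. Then $\theta_\pm\to\theta^\circ$ in norm, and $\|\pi_+-\pi_-\|_{L^1}\to0$ by Lemma \ref{Lbasic}.

Write $\phi_b$ for the $\mathcal N(0,b^2)$ density, and $K_\pm(x,z)=\phi_{g_\pm(x)}(z-f^\circ(x))$. Pass from one system to the other by changing the initial law, and then the $N$ transition kernels one at a time. Given the earlier observations, $x_k$ is always a mixture of laws $\mathcal N(\mu,b^2)$ with $b\ge g^\circ(1-a)$. Changing one kernel affects the later observations only through $x_{k+1}$. So it changes the law of the observations, in total variation, by at most
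\[
T=\sup_{\mu,b}\iint\Big|\int\phi_b(x-\mu)\,\phi_\tau(y-x)\,(K_+-K_-)(x,z)\,dx\Big|\,dy\,dz .
\]

Expand $\phi_{g^\circ(1+u)}(z)=\sum_kc_k(z)u^k$. The $c_k$ are entire, and Cauchy's formula on $|u|=1/4$ gives
\[
\int|c_k(z-\zeta)|\,dz\le C4^ke^{C|\operatorname{Im}\zeta|^2},\qquad\zeta\in\CC .
\]
Only odd powers survive in the difference:
\[
(K_+-K_-)(x,z)=2\sum_{k\text{ odd}}a^kh(x)^k\,c_k\big(z-f^\circ(x)\big).
\]
For odd $k$, $\cos^k(\omega x)$ is a convex combination of exponentials $e^{\ii\xi x}$ with $|\xi|\ge\omega$. In each term, move the $x$-contour to $\operatorname{Im}x=\rho\operatorname{sign}\xi$, where $0<\rho\le v_0\omega$. The envelope of $h^k$ contributes at most $e^{kv_0^2/2}$. Since $a\to0$ we can sum over $k$, and obtain
\[
T\le Ca\exp\Big(-\rho\omega+\frac{\rho^2}{2v_0(1-a)^2}+C\sup_{|\operatorname{Im}x|\le\rho}|\operatorname{Im}f^\circ(x)|^2\Big).
\]

In case (a), fix $\rho>\rho_0/\gamma$ and take $\omega=2\rho^{-1}\log N$. Then $T\le C_\rho N^{-2}$ and $a=\omega^{-1}N^{-\rho_0/\rho}$.

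In case (b), take $\rho=v_0\omega$ and $\omega^2=4\log N/(\ell+2v_0)$. Since $a\omega^2\to0$, we get $T\le Cae^{-v_0\omega^2/2}=C/(N\omega)$, and $a=\omega^{-1}N^{-\ell/(\ell+2v_0)}$.

In both cases $NT\to0$, so the total variation distance between the two laws of $(y_0,\dots,y_N)$ tends to zero. Yet $|g_+(0)-g_-(0)|=2ag^\circ>2N^{-\gamma}$ for large $N$. Le Cam's two-point argument completes the proof. \done

\end{document}
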